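# Projected Power Iterations below the Exact Recovery Limit: A Sharp Threshold for Termination and Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the binary symmetric stochastic block model with edge probabilities $\alpha\log n/n$ and $\beta\log n/n$, the two-stage method of Wang, Zhou and So recovers the communities whenever $\sqrt\alpha-\sqrt\beta>\sqrt2$. The method is designed to solve the maximum-likelihood problem, which remains meaningful when recovery is impossible. We ask when the method terminates and solves that problem, and we find a second sharp threshold at $\sqrt\alpha-\sqrt\beta=1$. Above it, the method returns an exact minimum bisection within three projected power iterations, including in a range where the semidefinite relaxation is not tight. Below it, the method never terminates, and we determine the number of oscillating labels to leading order. At the threshold, the probability of termination converges to an explicit constant in $(0,1)$. We also show that the two thresholds begin an infinite sequence: near the ground truth, optimality under exchanges of $m$ pairs of vertices implies global optimality above $\sqrt\alpha-\sqrt\beta=\sqrt{2/(m+1)}$ and fails to imply it below. Finally, a modified second stage finds a minimum bisection in $\mathcal O(n\log^2n/\log\log n)$ total time for all $\alpha>\beta>0$.

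## 1 Introduction

The stochastic block model (SBM) is both a benchmark for community detection and a source of random instances of a hard optimization problem. In its binary symmetric form, $n$ vertices are split into two hidden halves. Two vertices are joined with probability $p=\alpha\log n/n$ if they lie in the same half and $q=\beta\log n/n$ otherwise, where $\alpha>\beta>0$ are constants. Given the adjacency matrix $A$, the maximum-likelihood estimate of the partition solves

$$
\mathrm{OPT}=\max_{x\in\mathcal F}F(x),\qquad F(x)=x^TAx,\qquad \mathcal F=\{x\in\{\pm1\}^n:\mathbf 1^Tx=0\}. \tag{MLE}
$$

This is the NP-hard minimum bisection problem. Put

$$\Delta=(\sqrt\alpha-\sqrt\beta)^2 .$$

Abbe, Bandeira and Hall [1] and Mossel, Neeman and Sly [14] showed that the hidden partition can be recovered exactly when $\Delta>2$ and cannot be when $\Delta<2$.

Several efficient algorithms reach this limit, including semidefinite relaxation [3, 10] and the vanilla spectral method [2]. Wang, Zhou and So [16] attacked (MLE) directly. Their algorithm computes a spectral initial point, and then repeatedly multiplies by $A$ and projects onto $\mathcal F$ until the iterate stops changing. They proved that it solves (MLE) in $\mathcal O(n\log^2n/\log\log n)$ time when $\Delta>2$. The approach was extended to more communities in [15].

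In these guarantees, the optimal solution being found is the hidden partition. For $\Delta<2$, analyses of refinement methods instead bound the number of misclassified vertices; see, e.g., [7, 13]. Such bounds do not say whether an iteration stops or reaches an optimum. Yet (MLE) does not become intractable at $\Delta=2$. Coja-Oghlan [4] gave a considerably more involved polynomial-time algorithm that finds and certifies a minimum bisection when $n(p-q)\ge c\sqrt{np\log(np)}$, which covers all $\alpha>\beta$. This suggests a question that, to our knowledge, has not been considered:

*For which $\alpha$ and $\beta$ does the projected power method terminate and solve the problem it was designed for?*

### 1.1 Our Contributions

We show that the answer changes at $\Delta=1$. For $\Delta>1$, the algorithm of [16] solves (MLE) exactly within three projected power iterations. For $\Delta<1$, it runs forever and none of its iterates is optimal. In all cases, its probability of termination is

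$$\exp(-\kappa n^{1-\Delta})+o(1)$$

for an explicit constant $\kappa=\kappa(\alpha,\beta)$. The obstruction is an edge whose ends are almost evenly divided between the two communities, so that each copies the label of the other. If they start with opposite labels, they exchange labels forever.

We then determine the local landscape of (MLE). Spurious optima for exchanges of $m$ pairs appear near the ground truth at $\Delta=2/(m+1)$. We also give a simple replacement for the second stage that solves (MLE) for all $\alpha>\beta>0$, within the time bound that [16] obtains for $\Delta>2$.

The main difficulty is to find the labels that the spectral initialization gives to nearly tied vertices. The entrywise expansion of Abbe, Fan, Wang and Zhong [2] determines the relevant scores up to an error of $o(\log n)$, whereas we need an error of $o(1)$. We prove a central limit theorem for these scores, conditional on the polynomially rare event that the vertices are nearly tied. We also locate the median used by the projection to the same accuracy.

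Several ingredients come from earlier work. The reduction of minimum bisection to a frozen core and small residual components is due to Coja-Oghlan [4] and is developed in [5]. Our Proposition 1 is a version of it, and Algorithm 2 rests on it. Our eigenvector analysis uses the leave-one-out method of [2, 17]. Oscillation with period two in synchronous threshold dynamics goes back to Goles and Olivos [9]. Recent work on majority dynamics in random graphs [6, 8] concerns the approach to unanimity, which the constraint $\mathbf 1^Tx=0$ rules out here.

### 1.2 Organization

Section 2 describes the algorithm and states the results. Section 3 contains the proofs and two further consequences. Section 4 concludes.

*Notation.* We write $L=\log n$ and $\Pi=I-\mathbf 1\mathbf 1^T/n$. The spectral norm is $\|\cdot\|$, the Hamming distance is $d_H$, and the standard normal distribution function is $\Phi$. The function $\operatorname{sgn}$ acts entrywise, with $\operatorname{sgn}0=0$. The subgraph of $G$ induced by $R$ is $G[R]$. An event holds *with high probability* (whp) if its probability tends to one. Implied constants may depend on $\alpha$, $\beta$ and other fixed parameters.

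## 2 Preliminaries and Main Results

We use the model of [16], in which self-loops are allowed.

**Definition 1 (Binary symmetric SBM).** Let $n$ be even, let $x^*\in\mathcal F$, and put $V_\pm=\{i:x_i^*=\pm1\}$. The graph $G$ has a symmetric adjacency matrix $A$ whose entries $a_{ij}$, $i\le j$, are independent Bernoulli variables. Their mean is $p=\alpha L/n$ if $x_i^*=x_j^*$ and $q=\beta L/n$ otherwise.

A nearest point of $\mathcal F$ to $c\in\mathbb R^n$ is obtained by assigning $+1$ to the $n/2$ largest entries of $c$. Ties do not affect the analysis in [16], but they are common when $\Delta<2$. We break them by one uniformly random ordering of the vertices, fixed in advance. This is what a stable sort does when the vertices are numbered at random.

To encode the ordering, let $\omega_1,\dots,\omega_n$ be uniform on $(-\frac12,\frac12)$, independent of each other and of everything else. The larger $\omega_i$ wins a tie. We denote the resulting projection by $\mathcal P(c)$. For an integer vector $c$, it selects the $n/2$ largest entries of $c+\omega$.

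> **Algorithm 1** (Wang, Zhou and So [16])
> 1. Starting from an $n\times2$ Gaussian matrix, perform $N=\lceil4L/\log L\rceil$ orthogonal iterations with $A$. Let $\tilde y$ be the unit Ritz vector of the smaller Ritz value.
> 2. Set $x^{(0)}=\sqrt n\,\Pi\tilde y/\|\Pi\tilde y\|_2$.
> 3. For $k=1,2,\dots$, set $x^{(k)}=\mathcal P(Ax^{(k-1)})$. If $x^{(k)}=x^{(k-1)}$, terminate and output $x^{(k)}$.

We regard $x^{(k)}$ as defined for all $k$, so the sequence is constant after termination. Define the positive constants

$$
\sigma^2=\frac{2\sqrt{\alpha\beta}\,(\alpha+\beta)}{(\alpha-\beta)^2},\qquad
\kappa=\frac{(\alpha+\beta)(\sqrt\alpha+\sqrt\beta)^4-(\alpha-\beta)^3\,(2\Phi(1/\sigma)-1)^2}{64\pi(\alpha\beta)^{3/2}} .
$$

**Theorem 1.** *Let $\alpha>\beta>0$.*

1. *If $\Delta>1$, then whp Algorithm 1 terminates within three projected power iterations and outputs an optimal solution of (MLE).*
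2. *If $\Delta=1$, then the probability that Algorithm 1 terminates converges to $e^{-\kappa}$.*
3. *If $\Delta<1$, then whp Algorithm 1 never terminates. Moreover, whp and uniformly in $k$,*
$$
d_H(x^{(k)},x^{(k+1)})=(2\kappa+o(1))\,n^{1-\Delta}\quad(k\ge3),\qquad
F(x^{(k)})\le\mathrm{OPT}-\Omega(n^{1-\Delta})\quad(k\ge1).
$$
*The bound on $F$ persists if, for $k\ge2$, the update is replaced by $x^{(k)}=\mathcal P(x^{(k-1)}+s_kAx^{(k-1)})$ with arbitrary, possibly adaptive, step sizes $s_k>0$.*

One may try to pass the threshold by using larger moves. Call $x\in\mathcal F$ *$m$-optimal* if $F(y)\le F(x)$ for all $y\in\mathcal F$ with $d_H(x,y)\le2m$.

**Theorem 2.** *Fix an integer $m\ge1$.*

1. *If $\Delta>2/(m+1)$, then there is a constant $\delta>0$ such that whp every $m$-optimal $x$ with $d_H(x,x^*)\le\delta n$ is an optimal solution of (MLE).*
2. *If $\Delta<2/(m+1)$, then whp some $m$-optimal $x$ with $d_H(x,x^*)=o(n)$ is not an optimal solution.*

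Thus no fixed move size removes all spurious optima for every $\alpha>\beta$. The moves that are needed can nevertheless be read off the graph.

> **Algorithm 2**
> 1. Compute $x^{(1)}$ as in Algorithm 1. Put $y=Ax^{(1)}$ and $U=\{i:|y_i|\le\sqrt L\}$.
> 2. Set $x_i=\operatorname{sgn}y_i$ for $i\notin U$. On each component of $G[U]$, choose the labels that maximize $F(x)$ by enumeration.
> 3. Among the vertices $i\in U$ that have no neighbor in $U$ and satisfy $(Ax)_i=0$, change labels so that $\mathbf 1^Tx=0$. Output $x$.

**Theorem 3.** *For all $\alpha>\beta>0$, whp Algorithm 2 outputs an optimal solution of (MLE) in $\mathcal O(n\log^2n/\log\log n)$ time.*

We add three remarks.

(a) For $1<\Delta<2$, the ground truth is no longer optimal, and the semidefinite relaxation has a strictly larger value than (MLE); see Section 3.5. In this range, Algorithm 1 still finds an exact optimum.

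(b) The point $(\alpha,\beta)=(4,1)$ lies on the critical curve. There the limiting probability of termination is about $0.78$.

(c) Theorem 3 gives a nearly linear running time where [4] gives a polynomial one. The algorithm of [4], however, also produces a certificate and covers other densities.

## 3 Proofs of the Main Results

Put $\rho=\sqrt{\alpha/\beta}$, $\nu_1=(\alpha+\beta)L/2$ and $\nu_2=(\alpha-\beta)L/2$. Write

$$
\bar A=\mathbb EA=\frac{\nu_1\mathbf 1\mathbf 1^T+\nu_2x^*x^{*T}}{n},\qquad W=A-\bar A,\qquad h=Ax^* .
$$

We call $x_i^*h_i$ the *margin* of vertex $i$. The *second eigenvector* of a symmetric matrix means an eigenvector for its second largest eigenvalue, with norm $\sqrt n$ and non-negative inner product with $x^*$. Let $z$ be the second eigenvector of $A$. We use the following known facts.

**Lemma 1.** *For all $\alpha>\beta>0$, whp:*

(a) *$\|W\|=\mathcal O(\sqrt L)$, and all degrees are $\mathcal O(L)$;*

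(b) *$\|z-h/\nu_2\|_\infty=\mathcal O(1/\log L)$;*

(c) *$\min_{s=\pm1}\|\sqrt n\,\tilde y-sz\|_2\le n^{-1/3}$.*

Part (a) is [12, Theorem 5.2] together with the Chernoff bound. Part (b) is [2, Corollary 3.1]. Part (c) follows from [16, Theorem 2], which bounds the error of the unit vector $\tilde y$ by $\mathcal O(n(C/\sqrt L)^N)=n^{-1+o(1)}$.

We may assume that $s=1$ in (c). Indeed, the sequence $-x^{(k)}$ is the run started at $-x^{(0)}$ with priorities $-\omega$, and $\omega$ is symmetric and independent of $(A,\tilde y)$.

We also use the following fact. If $Y_i$ is a function of the $i$-th row of $A$, then

$$
\operatorname{Var}\Big(\sum_iY_i\Big)\le2\sum_i\operatorname{Var}Y_i. \tag{1}
$$

To see this, take the orthogonal (Hoeffding) decomposition with respect to the independent entries of $A$. Each non-empty set of entries contributes to at most two of the $Y_i$.

### 3.1 Analysis of the Optimal Solutions

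For $R\subset[n]$ and $i\in R$, put $h_i^R=\sum_{j\notin R}a_{ij}x_j^*$. The graph $G[R]$ and the variables $h_i^R$, $i\in R$, are mutually independent. Let

$$\mu=\frac{n^{-\Delta/2}}{\sqrt{2\pi\sqrt{\alpha\beta}\,L}} .$$

**Lemma 2.** *Let $|R|=\mathcal O(1)$ and $i\in R$. For large $n$, we have $\mathbb P(x_i^*h_i^R=t)\le2\mu\rho^t$ for all integers $t$. For fixed $t$, this probability is $(1+o(1))\mu\rho^t$. Conditionally on $x_i^*h_i^R=t$ with $t$ fixed, whp $i$ has $(1+o(1))\sqrt{\alpha\beta}\,L/2$ neighbors in each of $V_+\setminus R$ and $V_-\setminus R$.*

*Proof.* The variable $Y=x_i^*h_i^R$ is a difference of independent binomials with $n/2-\mathcal O(1)$ trials and success probabilities $p$ and $q$. Hence $\mathbb E\rho^{-Y}=(1+o(1))n^{-\Delta/2}$. Let $\tilde{\mathbb P}$ have density proportional to $\rho^{-Y}$, so that

$$\mathbb P(Y=t)=\rho^t\,\mathbb E[\rho^{-Y}]\,\tilde{\mathbb P}(Y=t).$$

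Under $\tilde{\mathbb P}$, the two counts are independent binomials with means $\sqrt{\alpha\beta}L/2+o(1)$. The local limit theorem for sums of independent Bernoulli variables gives the first two claims.

The two measures agree after conditioning on $Y=t$. Under $\tilde{\mathbb P}$, a deviation of $L^{2/3}$ in either count has probability $e^{-\Omega(L^{1/3})}=o(L^{-1/2})$. This gives the last claim. ∎

A union bound over spanning trees now shows that, for fixed $r$ and any $s\ge0$,

$$
\mathbb E\,\#\{\text{connected $r$-sets with all margins}\le s\}=\mathcal O\big(nL^{r-1}(\mu\rho^s)^r\big). \tag{2}
$$

Fix a constant $\varepsilon>0$, sufficiently small in terms of $\alpha$ and $\beta$ (and of $m$, in Theorem 2). Define

$$
B=\{i:x_i^*h_i\le\varepsilon L\},\qquad B_1=\{i\in B:i\text{ has a neighbor in }B\setminus\{i\}\},\qquad Z=\{i:h_i=0\}.
$$

Let $Q_r$ be the number of connected $r$-subsets of $B$. By (2),

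$$
\mathbb EQ_r\le n^{1-r(\Delta/2-\varepsilon\log\rho)+o(1)}. \tag{3}
$$

**Lemma 3.** *There is a constant $K$ such that whp:*

(a) *$|B|=o(n)$, the graph $G[B]$ has no loops, its components have at most $K$ vertices, and every vertex has at most $K$ neighbors in $B$;*

(b) *if $\Delta>1$, then $B_1=\emptyset$, and if $\Delta\ge2$, then $\operatorname{sgn}h=x^*$;*

(c) *if $\Delta<2$, then $|Z|=(1+o(1))n\mu$ and $|B_1|+|\mathbf 1^T\operatorname{sgn}h|=o(n\mu)$.*

*Proof.* Take $\varepsilon\log\rho\le\Delta/4$ and an integer $K>4/\Delta$. The expected number of loops in $B$ is $\mathcal O(Ln^{-\Delta/4})$. The expected number of stars with $K$ leaves in $B$ is $\mathcal O(nL^Kn^{-K\Delta/4})$. Together with (3) for $r=1$ and $r=K$, this proves (a).

Part (b) follows from (3) with $r=2$, and from (2) with $r=1$ and $s=0$, since $n\mu\to0$ when $\Delta\ge2$.

For (c), we have $n\mu\to\infty$. By (3), whp $|B_1|\le2Q_2=o(n\mu)$. The variable $|Z|$ has mean $(1+o(1))n\mu$. The variable $\mathbf 1^T\operatorname{sgn}h=\sum_i(\operatorname{sgn}h_i-x_i^*)$ has mean zero by symmetry. Both have variance $\mathcal O(n\mu)$ by (1) and Lemma 2, so Chebyshev's inequality applies. ∎

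From now on, deterministic arguments are made on the events of Lemmas 1 and 3. Consider the subcube

$$\mathcal C=\{x\in\{\pm1\}^n:x_i=x_i^*\text{ for all }i\notin B\}.$$

For every $x\in\mathcal C$,

$$
\|Ax-h\|_\infty\le2K,\qquad (Ax)_i=h_i\ \text{ on }B\setminus B_1,\qquad \operatorname{sgn}(Ax)_i=\operatorname{sgn}h_i\ \text{ off }B_1. \tag{4}
$$

On $\mathcal C$, the objective splits over the components $R$ of $G[B]$:

$$
F(x)=\text{const}+\sum_R\Big(2\sum_{i\in R}h_i^Rx_i+\sum_{i,j\in R}a_{ij}x_ix_j\Big). \tag{5}
$$

We call the vertices of $Z\setminus B_1$ *free*, because their labels do not affect (5).

By Lemma 3(b) and (c), the vector $h$ has at most $n/2$ positive entries and at most $n/2$ negative entries. Therefore

$$
\hat x:=\mathcal P(h)\quad\text{satisfies}\quad \hat x_ih_i=|h_i|\ \text{ for all }i,\qquad \hat x\in\mathcal C\cap\mathcal F. \tag{6}
$$

The next result shows that the balance constraint can be dropped on $\mathcal C$; compare [5, Lemma 2.1].

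**Proposition 1.** *Let $\delta=\varepsilon/(8\alpha)$. Whp:*

(a) *If $x\in\{\pm1\}^n$ satisfies $d_H(x,x^*)\le\delta n$, and $x'\in\mathcal C$ agrees with $x$ on $B$, then $F(x)\le F(x')$.*

(b) *If $\Delta<2$, then every $x\in\mathcal C$ that equals $\operatorname{sgn}h$ off $Z\cup B_1$ can be moved into $\mathcal F$ by relabeling free vertices. This applies to every maximizer of $F$ on $\mathcal C$.*

(c) *$\mathrm{OPT}=\max_{\mathcal C}F$.*

*Proof.* (a) Let $S$ be the support of $d=x-x'$. By (4),

$$
F(x)-F(x')=2d^TAx'+d^TAd\le-4|S|(\varepsilon L-2K)+4|S|\big(\|W\|+p|S|\big)\le0,
$$

since $p|S|\le\varepsilon L/8$.

(b) The labels of the non-free vertices have a sum of absolute value at most $|\mathbf 1^T\operatorname{sgn}h|+2|B_1|=o(n\mu)$. There are $(1+o(1))n\mu$ free vertices, and their number has the same parity as this sum because $n$ is even. So the sum can be cancelled. The last sentence of (b) follows from (5).

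(c) If $x\in\mathcal F$ and $F(x)\ge F(x^*)$, then $1-(x^Tx^*/n)^2\le2\|W\|/\nu_2=o(1)$. Thus (a) applies to $x$ or to $-x$, and $\mathrm{OPT}\le\max_{\mathcal C}F$. If $\Delta<2$, equality follows from (b). If $\Delta\ge2$, then Lemma 3(b) and (5) show that $x^*$ is the unique maximizer on $\mathcal C$. ∎

### 3.2 Analysis of the First Projected Power Iteration

Put $f=A\Pi z$. By Lemma 1, a positive multiple $\tilde f$ of $Ax^{(0)}$ satisfies

$$
\|\tilde f-f\|_\infty=o(1),\qquad x^{(1)}=\mathcal P(\tilde f). \tag{7}
$$

Our goal is to find the distribution of $f_i$ at vertices of bounded margin.

Let $M$ and $M'$ be symmetric matrices within $\mathcal O(\sqrt L)$ of $\bar A$. The eigenvalue $\nu_2$ of $\bar A$ is separated from the others by $\Omega(L)$. Hence the Davis–Kahan theorem shows that their second eigenvectors satisfy

$$
\|z_M-z_{M'}\|_2=\mathcal O\big(\|(M-M')z_{M'}\|_2/L\big). \tag{8}
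$$

Given $R\subset[n]$, let $A'$ be obtained from $A$ by setting the rows and columns in $R$ to zero. Let $z'$ be its second eigenvector, and put $w=\Pi z'-x^*$.

**Lemma 4.** *Fix $r$. There is an event $\mathcal G$ of probability $1-o(1)$ on which Lemma 1(a) and (b) hold, $\|f-h\|_\infty=o(L)$, and every $R$ with $|R|\le r$ satisfies*

$$
\begin{gathered}
\|A'-\bar A\|=\mathcal O(\sqrt L),\qquad |\mathbf 1^Tz'|+|x^{*T}w|=\mathcal O(n/L),\qquad \|w\|_\infty=\mathcal O(1),\\
\|w\|_2^2=(1+o(1))\,n\nu_1/\nu_2^2,\qquad \|w\|_4^4=o(n/L).
\end{gathered} \tag{9}
$$

*The implied constants and rates are deterministic and do not depend on $R$.*

*Proof.* Put $g=Wx^*/\nu_2$. Then $\mathbb Eg_i^2=(1+o(1))\nu_1/\nu_2^2$ and $\mathbb Eg_i^4=\mathcal O(L^{-2})$. By (1) and the inequalities of Chebyshev and Markov, whp

$$
\|g\|_2^2=(1+o(1))n\nu_1/\nu_2^2,\qquad \|g\|_4^4\le nL^{-3/2},\qquad |\mathbf 1^TWx^*|+|x^{*T}Wx^*|\le n .
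$$

Let $\mathcal G$ be the event that these bounds and Lemma 1(a) and (b) hold. On $\mathcal G$, both $\|z\|_\infty$ and $\|g\|_\infty$ are $\mathcal O(1)$.

First take $R=\emptyset$. By (8), $\|z-x^*\|_2=\mathcal O(\sqrt{n/L})$, and so $x^{*T}z=n-\mathcal O(n/L)$. If $\lambda$ is the eigenvalue belonging to $z$, then

$$
\lambda z=\nu_1\frac{\mathbf 1^Tz}{n}\mathbf 1+\nu_2\frac{x^{*T}z}{n}x^*+Wx^*+W(z-x^*),
$$

and the last term has norm $\mathcal O(\sqrt n)$. Taking the inner product with $x^*$ gives $\lambda=\nu_2+\mathcal O(1)$. Taking it with $\mathbf 1$ gives $\mathbf 1^Tz=\mathcal O(n/L)$. Substituting back yields $\|w-g\|_2=\mathcal O(\sqrt n/L)$. Now (9) follows, where for the last estimate we use

$$\|w\|_4^4\le8\|g\|_4^4+8\|w-g\|_\infty^2\|w-g\|_2^2 .$$

Also, $f=\lambda z-(\mathbf 1^Tz/n)A\mathbf 1$, so $\|f-h\|_\infty=o(L)$ by Lemma 1.

For general $R$, the matrix $A-A'$ has $\mathcal O(L)$ non-zero entries. Hence $\|A-A'\|=\mathcal O(\sqrt L)$ and $\|(A-A')z\|_2=\mathcal O(L)$. By (8), $\|z-z'\|_2=\mathcal O(1)$, and a perturbation of this size preserves (9). ∎

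**Proposition 2.** (a) *Let $R$ have fixed size, let $H$ be a graph on $R$, and let $(t_i)_{i\in R}$ be fixed integers. Conditionally on $G[R]=H$ and $h_i^R=t_i$ for all $i\in R$, the vector $(f_i-t_i)_{i\in R}$ converges in distribution to $\mathcal N(0,\sigma^2I)$, uniformly in $R$ and $H$.*

(b) *There is a constant $C$ such that, for large $n$, all $i$ and all $T\ge1$,*
$$\mathbb P\big(|h_i^{\{i\}}|>T,\ x_i^*f_i\le1,\ \mathcal G\big)\le C\mu\rho^{-T}.$$

*Proof.* Let $\mathcal G'\supset\mathcal G$ be the event that (9) holds for the given $R$. It depends only on $A'$. For $i\in R$, let $\Gamma_i$ be the set of neighbors of $i$ outside $R$, and put

$$n_i^\pm=|\Gamma_i\cap V_\pm|,\qquad \xi_i=\sum_{j\in\Gamma_i}w_j .$$

Suppose that $\mathcal G'$ holds and that $|\Gamma_i|=\mathcal O(L)$ for all $i\in R$. Then $\|A-\bar A\|=\mathcal O(\sqrt L)$. Since $z'$ vanishes on $R$, the vector $(A-A')z'$ is supported on $R$, where its entries are $h_i^R+\xi_i+\mathcal O(1)$. Moreover, for $i\in R$,

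$$
(A\Pi z')_i=h_i^R+\xi_i+\mathcal O(1/L),\qquad |f_i-(A\Pi z')_i|\le\mathcal O(\sqrt L)\,\|z-z'\|_2 .
$$

By (8), we conclude that

$$
f_i=h_i^R+\xi_i+\mathcal O(L^{-1/2})\Big(1+\max_{j\in R}|h_j^R+\xi_j|\Big),\qquad i\in R. \tag{10}
$$

Given $A'$ and the numbers $n_i^\pm$, the sets $\Gamma_i\cap V_\pm$ are independent uniform subsets of $V_\pm\setminus R$ of the given sizes. Since $\mathbf 1^Tw=0$, on $\mathcal G'$ the average of $w$ over $V_\pm\setminus R$ is

$$\pm x^{*T}w/n+\mathcal O(1/n)=\mathcal O(1/L).$$

(a) The conditioning event is independent of $A'$, so $\mathcal G'$ still holds whp. By Lemma 2, whp $n_i^\pm=(1+o(1))\sqrt{\alpha\beta}L/2$. We also have $n_i^+-n_i^-=t_i$. At a cost of $\mathcal O(L^2/n)$ in total variation, we may sample the neighbors with replacement. The $\xi_i$ are then independent sums of independent terms. By (9), each has mean $t_ix^{*T}w/n+\mathcal O(L/n)=o(1)$ and variance

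$$
(1+o(1))\frac{\sqrt{\alpha\beta}\,L}{2}\Big(\frac2n\|w\|_2^2-\mathcal O(L^{-2})\Big)=\sigma^2+o(1).
$$

The fourth central moments of its terms sum to $o(1)$. Lyapunov's central limit theorem and (10) prove (a).

(b) Take $R=\{i\}$ and write $t=x_i^*h_i^R$. The values $t<-T$ contribute $\mathcal O(\mu\rho^{-T})$ by Lemma 2.

On $\mathcal G$, equation (10) shows that $x_i^*f_i\le1$ implies $x_i^*\xi_i\le2-t$. Condition on a matrix $A'$ satisfying (9) and on $n_i^\pm=\mathcal O(L)$. By (9), the average of $\rho^{-2x_i^*w_j}$ over $j\in V_\pm\setminus R$ is $1+\mathcal O(1/L)$. Sampling without replacement has smaller exponential moments than sampling with replacement [11, Theorem 4], so $\mathbb E\rho^{-2x_i^*\xi_i}=\mathcal O(1)$. Hence $x_i^*\xi_i\le2-t$ has conditional probability $\mathcal O(\rho^{-2t})$. Multiplying by $2\mu\rho^t$ and summing over $t>T$ proves (b). ∎

We can now show that the median of $f$ is $o(1)$, so that the first projection essentially takes signs.

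**Proposition 3.** *Whp $x^{(1)}\in\mathcal C$. If $\Delta<2$ and $\eta\in(0,1)$ is fixed, then whp $x_i^{(1)}=\operatorname{sgn}f_i$ for every $i$ with $|f_i|>\eta$.*

*Proof.* By (7) and Lemma 4, $\|\tilde f-h\|_\infty<\varepsilon L/2$. If $h_i>\varepsilon L$, then every $j$ with $\tilde f_j\ge\tilde f_i$ has $h_j>0$. There are at most $n/2$ such $j$, so $x_i^{(1)}=1$. The case $h_i<-\varepsilon L$ is symmetric. Hence $x^{(1)}\in\mathcal C$.

Now let $\Delta<2$. For $|s|\le1$, put $J_\pm(s)=\#\{i\in V_\pm:x_i^*f_i\le s\}$. Fix an integer $t$, and count only the vertices with $x_i^*h_i^{\{i\}}=t$. By Lemma 2 and Proposition 2(a) with $|R|=1,2$, the first two factorial moments of this count are asymptotic to $\Lambda$ and $\Lambda^2$, where

$$\Lambda=\tfrac12n\mu\rho^t\,\Phi\big((s-t)/\sigma\big)\to\infty .$$

Adjacent pairs contribute only $\mathcal O(n^2p\mu^2)$ to the second moment. The count is therefore $(1+o(1))\Lambda$ whp. Proposition 2(b) and Markov's inequality control the values $|t|>T$. Letting $T\to\infty$ gives

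$$
\frac{J_\pm(s)}{n\mu/2}\longrightarrow\sum_{t\in\mathbb Z}\rho^t\,\Phi\Big(\frac{s-t}{\sigma}\Big)\quad\text{in probability}.
$$

The limit is finite and strictly increasing in $s$. Hence whp

$$\#\{j:f_j>\eta/2\}\le n/2-J_+(\eta/2)+J_-(-\eta/2)<n/2 .$$

If $f_i>\eta$, then by (7) every $j$ with $\tilde f_j\ge\tilde f_i$ belongs to this set. Thus $x_i^{(1)}=1$. The case $f_i<-\eta$ is symmetric. ∎

### 3.3 Analysis of the Subsequent Iterations

Fix $\eta\in(0,\frac12)$. We first show that the tied vertices absorb all changes in balance.

**Lemma 5.** *Let $\Delta<2$. Whp, for every $x\in\mathcal C$, fewer than $n/2$ entries of $Ax+\omega$ exceed $\eta$, and fewer than $n/2$ lie below $-\eta$. Consequently,*
$$\mathcal P(Ax)=\operatorname{sgn}(Ax+\omega-\theta\mathbf 1)\in\mathcal C\quad\text{for some }\theta=\theta(x)\in[-\eta,\eta].$$

*Proof.* By (4), the number of entries exceeding $\eta$ is at most

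$$\#\{i:h_i>0\}+\#\{i\in Z:\omega_i>\eta\}+|B_1| .$$

This bound does not depend on $x$. By Lemma 3(c) and the independence of $\omega$, whp it equals $n/2-(\eta+o(1))n\mu$. The other side is symmetric. ∎

Let $e=\{u,v\}$ be an edge with $u\ne v$. We say that the end $u$ is a *follower* if $|h_u^e+\omega_u|<1$. This means that $h_u^e=0$, or that $|h_u^e|=1$ and $\omega_u$ has the opposite sign. We call $e$

- a *blinker* if both ends are followers and $f_uf_v<0$;
- a *positive trap* if both ends are followers, $f_u,f_v>0$, and $h_u^e+h_v^e<0$;
- a *negative trap* if both ends are followers, $f_u,f_v<0$, and $h_u^e+h_v^e>0$;
- *borderline* if $|h_u^e|,|h_v^e|\le1$ and $\min\{|\omega_u|,|\omega_v|,|f_u|,|f_v|\}\le\eta$.

All such edges lie in $G[B]$. Let $X$ be the number of blinkers. Let $D$ be the union of the components of $G[B]$ that have at least three vertices or contain a borderline edge.

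**Lemma 6.** *Let $\Delta\le1$. For each fixed $r$, the $r$-th factorial moment of $X$ is $(1+o(1))(\kappa n^{1-\Delta})^r$. The same holds for each kind of trap, with another positive constant in place of $\kappa$. Moreover, $\mathbb E|D|\le(C\eta+o(1))n^{1-\Delta}$, where $C$ does not depend on $\eta$.*

*Proof.* Consider $r$ disjoint pairs with union $R$, and condition on $G[R]$ being the corresponding matching. By Lemma 2 and Proposition 2(a), the probabilities for the $2r$ vertices factor asymptotically. The factor for $u$ being a follower with $\pm x_u^*f_u>0$ is $\mu a_\pm$, where

$$a_\pm=\sum_{t=-1}^{1}2^{-|t|}\rho^t\,\Phi(\pm t/\sigma).$$

Configurations in which $G[R]$ has an additional edge or loop contribute a relative $\mathcal O(p)$.

The expected numbers of edges within and between the communities are asymptotic to $\alpha nL/4$ and $\beta nL/4$. Hence tuples of disjoint edges contribute $(1+o(1))\Lambda^r$ to the factorial moment of $X$, where

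$$
\Lambda=\frac{nL\mu^2}{4}\big(2\alpha a_+a_-+\beta(a_+^2+a_-^2)\big)
=\frac{(\alpha+\beta)(a_++a_-)^2-(\alpha-\beta)(a_+-a_-)^2}{16\pi\sqrt{\alpha\beta}}\;n^{1-\Delta}.
$$

Since

$$
a_++a_-=\frac{(\sqrt\alpha+\sqrt\beta)^2}{2\sqrt{\alpha\beta}},\qquad a_+-a_-=\frac{\alpha-\beta}{2\sqrt{\alpha\beta}}\big(2\Phi(1/\sigma)-1\big),
$$

we have $\Lambda=\kappa n^{1-\Delta}$.

A tuple of $r$ distinct edges that are not disjoint has $c<r$ components and $\ell\ge2c+1$ vertices. By Lemma 2, such tuples contribute

$$\mathcal O(n^\ell p^{\ell-c}\mu^\ell)\le n^{c(1-\Delta)-\Delta/2+o(1)}=o(\Lambda^r).$$

The same computation applies to traps. Their constant is positive: for example, $(h_u^e,h_v^e)=(-1,0)$ gives a positive trap when $\omega_u,f_u,f_v>0$.

Finally, Proposition 2(a) bounds the expected number of borderline edges by $(\mathcal O(\eta)+o(1))n^{1-\Delta}$. Components with at least three vertices contain at most $3Q_3$ vertices in total, and $\mathbb EQ_3=o(n^{1-\Delta})$ by (3). ∎

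**Proposition 4.** *Let $\Delta\le1$. Whp:*

(a) *$|d_H(x^{(k)},x^{(k+1)})-2X|\le(K+2)|D|$ for all $k\ge3$.*

(b) *For Algorithm 1 and for each variant in Theorem 1(3), every iterate $x^{(k)}$ with $k\ge1$ lies in $\mathcal C$. It gives label $+1$ to both ends of every positive trap outside $D$, and label $-1$ to both ends of every negative trap outside $D$.*

*Proof.* (a) By Proposition 3 and Lemma 5, for all $k\ge1$ we have $x^{(k)}\in\mathcal C$ and

$$
x^{(k+1)}=\operatorname{sgn}(Ax^{(k)}+\omega-\theta_k\mathbf 1),\qquad|\theta_k|\le\eta. \tag{11}
$$

Let $e=\{u,v\}$ be a two-vertex component of $G[B]$ outside $D$. Then $(Ax^{(k)})_u=h_u^e+x_v^{(k)}$, and similarly for $v$. There are two cases.

*Both ends are followers.* Since $e$ is not borderline, $|h_u^e+\omega_u|$ and $|h_v^e+\omega_v|$ are less than $1-\eta$. By (11), the ends exchange labels at every step. Their labels in $x^{(1)}$ are $\operatorname{sgn}f_u$ and $\operatorname{sgn}f_v$ by Proposition 3. So both labels change at every step if $e$ is a blinker, and neither ever changes otherwise.

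*Some end is not a follower.* Then one end, say $v$, has $|h_v^e+\omega_v|>1+\eta$. This is immediate if some end has $|h^e|\ge2$, and otherwise it holds because $e$ is not borderline. By (11), $x_v^{(k)}$ is constant for $k\ge2$, and hence so is $(Ax^{(k)})_u$.

Call a vertex *regular* if it lies neither in $D$ nor on a blinker, and let $k\ge3$. The two cases and (4) show that every regular vertex $i$ satisfies

$$x_i^{(k+1)}=x_i^{(k)}\qquad\text{or}\qquad(Ax^{(k)})_i=(Ax^{(k-1)})_i .$$

By (11), the regular vertices that change label therefore all move in the same direction, determined by the sign of $\theta_k-\theta_{k-1}$. The two labels on a blinker outside $D$ always sum to zero. Since both iterates are balanced, at most $|D|$ regular vertices change label. At most $K|D|/2$ blinkers lie in $D$, and (a) follows.

(b) Each update after the first has the form $x\mapsto\mathcal P(Ax+\gamma x)$ with $\gamma\ge0$. We claim that, for $x\in\mathcal C$, it preserves every label that satisfies $x_i((Ax)_i+\omega_i)>\eta$.

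Suppose $x_i=1$, and let $j$ be ranked at least as high as $i$ in the projection. Then either $(Ax)_j>(Ax)_i$, or these two integers are equal and $\omega_j\ge\omega_i$. In both cases $(Ax)_j+\omega_j>\eta$. By Lemma 5 there are fewer than $n/2$ such $j$, so $i$ keeps its label. The case $x_i=-1$ is symmetric.

The claim applies to every vertex outside $B$. It also applies to both ends of a trap outside $D$ whenever they have equal labels, because there $|h_u^e+\omega_u|<1-\eta$. Part (b) follows by induction, starting from Proposition 3. ∎

### 3.4 Proofs of Theorems 1–3

*Proof of Theorem 1.* Let $\Delta>1$. Then $B_1=\emptyset$, and (5) reads $F(x)=\text{const}+2\sum_{i\in B}h_ix_i$ on $\mathcal C$. By (6) and Proposition 1(c), the vector $\hat x$ is optimal. By (4), $\operatorname{sgn}(Ax)=\operatorname{sgn}h$ for every $x\in\mathcal C$. Since neither sign occurs more than $n/2$ times, $\mathcal P(Ax)=\hat x$. Proposition 3 now gives $x^{(2)}=x^{(3)}=\hat x$.

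Let $\Delta=1$. By Lemma 6 and the method of moments, $X$ converges in distribution to a Poisson variable with mean $\kappa$. Also, $\mathbb P(D\ne\emptyset)\le C\eta+o(1)$. When $D=\emptyset$, Proposition 4(a) shows that the algorithm terminates if and only if $X=0$. Neither $X$ nor the algorithm depends on $\eta$, so letting $\eta\to0$ gives the limit $e^{-\kappa}$.

Let $\Delta<1$. By Lemma 6 and Chebyshev's inequality, whp $X=(\kappa+o(1))n^{1-\Delta}$ and there are $\Omega(n^{1-\Delta})$ traps of each kind. For any $c>0$,

$$\mathbb P(|D|>cn^{1-\Delta})\le C\eta/c+o(1).$$

Since $\eta$ is arbitrary, Proposition 4(a) gives the asserted Hamming distance, and hence non-termination.

For the bound on $F$, take any iterate and reverse both labels on equally many positive and negative traps outside $D$. By Proposition 4(b), this preserves balance. By (5), each reversal increases $F$ by $4|h_u^e+h_v^e|\ge4$. At most $K|D|$ traps lie in $D$. Choosing $c$ small and then letting $\eta\to0$ shows that whp the total gain is $\Omega(n^{1-\Delta})$. ∎

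*Proof of Theorem 2.* (1) Let $\delta$ be as in Proposition 1, and let $x$ be $m$-optimal with $d_H(x,x^*)\le\delta n$. We first show that $x\in\mathcal C$. Let $x'\in\mathcal C$ agree with $x$ on $B$, and let $S$ be the support of $d=x-x'$.

Since $x$ and $\hat x$ are balanced, the coordinates where they differ can be grouped into pairs $(i,j)$ with $x_i=\hat x_j=1$ and $x_j=\hat x_i=-1$. Exchanging such a pair does not increase $F$, which implies $(Ax)_j-(Ax)_i\le2$. By (6),

$$|h_i|+|h_j|=h_j-h_i\le2+|(Ax-h)_i|+|(Ax-h)_j| .$$

If the pair meets $S$, the left side exceeds $\varepsilon L$. On the other hand,

$$Ax-h=(Ax'-h)+\bar Ad+Wd,$$

and the first two terms together have entries of size at most $2K+\varepsilon L/4$. Hence $Wd$ has at least $|S|/2$ entries of size at least $\varepsilon L/5$. Since $\|Wd\|_2^2=\mathcal O(L|S|)$, this forces $S=\emptyset$.

If $\Delta>1$, then $F$ is affine on $\mathcal C$. So $F(\hat x)-F(x)$ is the sum of the gains from exchanging the individual pairs. No gain is positive, and thus $x$ is optimal.

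Let $\Delta\le1$. We claim that $x$ has at least $m$ free vertices of each label. Suppose that fewer than $m$ have label $-1$. By balance and Lemma 3(c), some $j\in B\setminus B_1$ has $h_j>0$ and $x_j=-1$. Exchanging $j$ with a free vertex of label $+1$ increases $F$, a contradiction. The other label is symmetric.

By (3), whp every component of $G[B]$ has at most $m$ vertices. If $x$ did not maximize (5), we could improve it on one component by changing $a\le m$ labels upward and $b\le m$ labels downward. Relabeling $|a-b|$ free vertices would restore balance, with $2\max\{a,b\}\le2m$ changes in total. This contradicts $m$-optimality. By Proposition 1(c), $x$ is optimal.

(2) Count the induced paths $R=(i_0,\dots,i_m)$ with $h_{i_0}^R=-1$ and $h_{i_a}^R=0$ for $a\ge1$. By Lemma 2, their expected number is

$$\Lambda=n^{1-(m+1)\Delta/2+o(1)},$$

and the exponent is positive. Disjoint pairs of paths contribute $(1+o(1))\Lambda^2$ to the second moment. By (2), intersecting pairs contribute at most $\Lambda n^{o(1)}$. So whp there are at least $\Lambda/2$ such paths.

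A path that is not a component of $G[B]$ lies in a connected $(m+2)$-subset of $B$. Each such subset contains $\mathcal O(1)$ paths, and $\mathbb EQ_{m+2}=o(\Lambda)$ by (3). Hence whp one of the paths is a component. Its term in (5) is

$$2\sum_{a=1}^m x_{i_{a-1}}x_{i_a}-2x_{i_0}.$$

This equals $2m+2$ when all labels are $-1$. It equals $2m-2$ when all labels are $+1$, and it is at most $2m-2$ in every other case.

Take a maximizer of $F$ on $\mathcal C$, give the whole path label $+1$, and restore balance by Proposition 1(b). The resulting $x\in\mathcal C\cap\mathcal F$ satisfies $F(x)=\mathrm{OPT}-4$ and $d_H(x,x^*)\le|B|=o(n)$.

Any $y\in\mathcal F$ with $d_H(x,y)\le2m$ changes at most $m$ labels from $+1$ to $-1$. So the path is not entirely negative in $y$. Proposition 1(a) and (5) then give $F(y)\le\mathrm{OPT}-4$. Thus $x$ is $m$-optimal. ∎

*Proof of Theorem 3.* Since $x^{(1)}\in\mathcal C$, equation (4) shows that $U\subset B$ and that step 2 maximizes $F$ over a subcube of $\mathcal C$. Every maximizer $x$ of $F$ on $\mathcal C$ satisfies $x_i(Ax)_i\ge0$ for all $i$, and $\|Ax-y\|_\infty\le4K$. It therefore lies in this subcube. So step 2 returns a maximizer of $F$ on $\mathcal C$.

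If $\Delta\ge2$, this maximizer is $x^*$, which is balanced. If $\Delta<2$, the vertices available in step 3 include all free vertices, so balance can be reached by Proposition 1(b). These vertices span no edge or loop and have $(Ax)_i=0$, so relabeling them does not change $F$. By Proposition 1(c), the output is optimal.

The graph has $\mathcal O(nL)$ edges, so step 1 takes $\mathcal O(NnL)$ time. The components of $G[U]$ have at most $K$ vertices, so steps 2 and 3 take $\mathcal O(nL)$ time. ∎

### 3.5 Discussion

#### 3.5.1 Other Tie-Breaking Rules

Non-termination for $\Delta<1$ holds under every tie-breaking rule. The proof of Proposition 3 does not use the rule. By Lemma 5, for $x\in\mathcal C$ every nearest point of $\mathcal F$ to $Ax$ agrees with $\operatorname{sgn}(Ax)$ on the non-zero entries.

The computation in Lemma 6 gives $\Theta(n^{1-\Delta})$ blinkers with $h_u^e=h_v^e=0$. On such a blinker outside $D$, the entries of $Ax^{(k)}$ are $\pm1$ for all $k\ge1$. Its ends therefore exchange labels forever, however ties are resolved.

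#### 3.5.2 Comparison with the Semidefinite Relaxation

The relaxation in [10] maximizes $\sum_{i,j}a_{ij}\langle y_i,y_j\rangle$ over unit vectors $y_i$ with sum zero. We show that, for $\Delta<2$, its value exceeds $\mathrm{OPT}$ whp.

The expected number of isolated vertices of $G$ is $n^{1-(\alpha+\beta)/2+o(1)}=o(n\mu)$. So there is a free vertex $u$ of positive degree. Only $\mathcal O(L)$ vertices have the same neighborhood as $u$, so some free vertex $v$ has a different one. The proof of Proposition 1(b) leaves room to choose an optimal $x\in\mathcal C$ with $x_u=-x_v$.

Let $e_1,e_2$ be orthonormal. Put $y_u=e_2$, $y_v=-e_2$, and $y_i=x_ie_1$ for all other $i$. This configuration is feasible and has value $\mathrm{OPT}$. Choose $j$ adjacent to exactly one of $u$ and $v$. Choose $j'\notin\{u,v\}$ adjacent to neither, with $x_{j'}=-x_j$. Rotating the antipodal pair $y_j,y_{j'}$ in the plane of $e_1,e_2$ preserves feasibility, and the derivative of the objective at angle zero is $\pm2$. A small rotation in the right direction therefore gives a value above $\mathrm{OPT}$.

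## 4 Conclusions

The projected power method of [16] remains an exact algorithm for minimum bisection well below the limit for exact recovery. Its own limit is $\sqrt\alpha-\sqrt\beta=1$, where nearly tied vertices begin to be adjacent. We determined its probability of termination on this curve and the size of its oscillation below it. The same mechanism produces the landscape thresholds $\sqrt{2/(m+1)}$, and treating the small clusters of nearly tied vertices jointly removes the obstruction for all $\alpha>\beta$. It remains open where the corresponding thresholds lie for the method of [15] with three or more communities, in which the projection is a transportation problem.

## References

1. E. Abbe, A. S. Bandeira, G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory* 62 (2016).
2. E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48 (2020).
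3. A. S. Bandeira. Random Laplacian matrices and convex relaxations. *Found. Comput. Math.* 18 (2018).
4. A. Coja-Oghlan. A spectral heuristic for bisecting random graphs. *Random Struct. Algorithms* 29 (2006).
5. A. Coja-Oghlan, O. Cooley, M. Kang, K. Skubch. The minimum bisection in the planted bisection model. arXiv:1505.02985.
6. I. Dumitriu, M. Ju, H.-X. Wang. Majority dynamics on assortative sparse stochastic block models. arXiv:2607.24652.
7. C. Gao, Z. Ma, A. Y. Zhang, H. H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.* 18 (2017).
8. G. Goel, A. Sah. Majority dynamics on sparse random graphs. arXiv:2609.14957.
9. E. Goles, J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Math.* 30 (1980).
10. B. Hajek, Y. Wu, J. Xu. Achieving exact cluster recovery threshold via semidefinite programming. *IEEE Trans. Inf. Theory* 62 (2016).
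11. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963).
12. J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43 (2015).
13. B. Liu, J. Wang, M.-C. Yue. Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.
14. E. Mossel, J. Neeman, A. Sly. Consistency thresholds for the planted bisection model. arXiv:1407.1591.
15. P. Wang, H. Liu, Z. Zhou, A. M.-C. So. Optimal non-convex exact recovery in stochastic block model via projected power method. *Proc. ICML* (2021).
16. P. Wang, Z. Zhou, A. M.-C. So. Non-convex exact community recovery in stochastic block model. arXiv:2006.15843.
17. Y. Zhong, N. Boumal. Near-optimal bounds for phase synchronization. *SIAM J. Optim.* 28 (2018).
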